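# Inapproximability of the Optimal Small-Model Constant for Boolean Separation Logic with User-Defined Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small-model bounds for boolean separation logic charge each variable a fixed number of memory locations, such as 2 for singly-linked lists. We ask what the least sound charge, the *weight*, is when the predicates are supplied by the user. We consider systems $\Delta$ of inductive definitions of singly-linked lists whose cells carry a tag. Satisfiability is decidable for these systems, and pumping bounds their weight by $2^{2^{O(|\Delta|\log|\Delta|)}}$. We show that no algorithm can avoid a doubly exponential overestimate: for every $\delta>0$, systems of weight at most $1+\delta$ cannot be effectively separated from systems of weight at least $2^{2^{|\Delta|^{1/4}}}$. Moreover, the weights of such systems are exactly the left-computably enumerable reals that are at least 1. In contrast, the weight is rational and can be computed if formulae use only separating conjunction and disjunction, or if the system is first closed under list segments.

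## 1 Introduction

Separation logic (SL) [18] describes heaps by splitting them into disjoint parts and by using inductive predicates for data structures. One way to decide it is to bound the size of a smallest model and leave the bounded search to an SMT solver. Dacík, Rogalewicz, Vojnar, and Zuleger [5] do this for *boolean separation logic* (BSL), which freely mixes separating conjunction, conjunction, disjunction, and guarded negation.

Their bound charges each variable a fixed number of locations: 2 for singly-linked and nested lists, and 1.5 for doubly-linked lists. These charges govern the size of the SMT query. They are derived by hand for three built-in predicates, and the authors suggest that the method should extend to other inductive definitions.

A solver that accepts user-defined predicates has to find the charge itself. This raises the following question. Given a system $\Delta$ of inductive definitions, what is the least $\gamma$ such that every satisfiable formula with $n$ variables has a model with at most $\gamma n$ cells? We call this number the *weight* of $\Delta$. The values above suggest a simple fraction that can be read off from small instances of the predicates. We show that this picture fails even for lists.

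*Contributions.* We work with *list systems*, which define singly-linked lists whose cells have one further field, holding a parameter of the predicate or $\mathsf{nil}$. Routine pumping gives a doubly exponential bound on their weight (Theorem 1). Our main results are the following.

- No algorithm separates list systems of weight at most $1+\delta$ from those of weight at least $2^{2^{|\Delta|^{1/4}}}$ (Theorem 2). So pumping is optimal among sound algorithms, up to the polynomial in the top exponent. In particular, it is undecidable whether the charge 2 is sound for a given list system.
- A real number is the weight of a list system iff it is at least 1 and left-computably enumerable (Theorem 3). Some list system thus has weight exactly $\pi$, and another has an uncomputable weight.

The lower bounds on weights are witnessed by plain conjunctions of predicate atoms. The upper bounds hold for all of BSL, including formulae that use the auxiliary predicates of the system. We also compute the weight exactly when conjunction and negation are dropped (Theorem 4) and when all segment predicates are added (Theorem 5). The negative results concern charges that are valid for all formulae. The smallest model of a single formula remains computable.

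*Related work.* The observation that lists of length two suffice goes back to [3]. Small-model bounds for other fixed predicates appear in [5, 7, 13]. Our replacement arguments follow the chunk-wise reduction of [5], which draws on [17]. List systems belong to the bounded-treewidth class of [12]. For this class, guarded SL, which subsumes BSL, is decidable in doubly exponential time [14], and entailment is 2EXPTIME-hard [8]. These results are about deciding individual formulae. We know of no earlier result on computing the best small-model constant of a system.

The closest result of that kind concerns the joint spectral radius of tropical matrices, a worst-case cost per letter of weighted automata. It is uncomputable but can be approximated to any precision [6]. Characterising a family of constants by one-sided computability follows Hochman and Meyerovitch [11]; see [20] for a recent instance. We also use three classical devices: grammars for invalid computations [1, 10], the product of a grammar with an automaton [2], and counting modulo many numbers at once [19].

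## 2 Preliminaries

*Real numbers.* A real is *left-computably enumerable* (left-c.e.) if it is the supremum of a computable sequence of rationals.

*Linear grammars.* A linear grammar is a finite list of productions of the forms $A\to bB$, $A\to Bb$, $A\to B$, and $A\to\varepsilon$. A production may be listed several times. We write $\mathrm{len}_A(w)$ for the length of a shortest derivation of the word $w$ from $A$, and $|w|_e$ for the number of occurrences of $e$ in $w$. A grammar without productions $A\to B$ is *unit-free*. In such a grammar, every derivation of $w$ has length $|w|+1$.

We use the following standard facts. Every linear language has a unit-free grammar. Linear languages include the regular ones and are closed under union, reversal, and concatenation with regular languages. All these constructions are effective. Linear languages are exactly the languages of one-turn pushdown automata [9]. It is undecidable whether a linear language contains all words over its alphabet [1].

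## 3 Separation Logic

We use the logic of [5] with a single sort and with user-defined predicates.

*Syntax.* With $x,y,z$ ranging over variables and the constant $\mathsf{nil}$, formulae are given by
$$\varphi ::= x=y \mid x\ne y \mid x\mapsto(y,z)\mid P(\bar x)\mid \varphi*\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\wedge\neg\varphi .$$
Points-to and predicate atoms are called *spatial*, and their first argument is their *root*. We write $n(\varphi)$ for the number of variables of $\varphi$.

*Memory model.* Let $\mathsf{Loc}$ be a countably infinite set containing $\mathsf{nil}$. A *stack* $s$ maps finitely many variables to locations, and $s(\mathsf{nil})=\mathsf{nil}$. A *heap* $h$ is a finite partial map from $\mathsf{Loc}\setminus\{\mathsf{nil}\}$ to $\mathsf{Loc}^2$. The elements of $\mathrm{dom}(h)$ are its *cells*, $|h|$ is their number, and the two fields are called *next* and *tag*.

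*Semantics.* An equality or disequality holds in $(s,h)$ if it is true under $s$ and $h$ is empty. The atom $x\mapsto(y,z)$ holds if $h$ is exactly that one cell. The formula $\varphi_1*\varphi_2$ holds if $h=h_1\uplus h_2$ with $(s,h_i)\models\varphi_i$. Boolean connectives are classical. We often use locations directly as arguments of atoms.

*Inductive definitions.* A *system* $\Delta$ is a finite set of rules $P(x,\bar y)\Leftarrow\exists\bar z.\,\psi$, interpreted as a least fixed point. Here $\psi$ is a separating conjunction of atoms with exactly one points-to atom, whose root is $x$. The size $|\Delta|$ counts occurrences of symbols. In a *list system*, every rule has one of the forms
$$P(x,\bar y)\Leftarrow\exists z.\;x\mapsto(z,t)*\theta*Q(z,\bar u),\qquad\quad P(x,\bar y)\Leftarrow x\mapsto(t',t)*\theta,$$
where $t,t',\bar u$ are taken from $\bar y$ and $\mathsf{nil}$, and $\theta$ consists of equalities and disequalities over $x,\bar y,\mathsf{nil}$. Rules of the first form are *recursive*. The usual non-empty list segment, with all tags $\mathsf{nil}$, is an example.

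*Named locations.* Given a finite set $X\ni\mathsf{nil}$ of locations, we call its elements *named* and all other locations *anonymous*. A heap is *positive* if it is a disjoint union of models of spatial atoms with named arguments. Since negation is guarded, induction on $\varphi$ shows that $(s,h)\models\varphi$ implies that $h$ is positive for $X=\mathrm{img}(s)$. Renaming anonymous locations does not affect truth, so they can always be chosen fresh.

## 4 Small-Model Property

**Definition 1 (Weight).** For a satisfiable formula $\varphi$, let $\mu(\varphi)$ be the least number of cells in a model of $\varphi$. The *weight* of a system is
$$\mathrm{wt}(\Delta)=\sup\{\mu(\varphi)/n(\varphi)\mid\varphi\text{ is a satisfiable formula over }\Delta,\ n(\varphi)\ge1\}.$$
A number $\gamma$ is a *sound charge* for $\Delta$ if $\gamma\ge\mathrm{wt}(\Delta)$.

The bound in [5] has an additive constant and also counts unallocated locations on the stack. Neither difference affects the weight. Proofs omitted from the main text are in the appendices.

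**Lemma 1.** *Let $\Delta$ be a system.*

1. *If $\mu(\varphi)\le\gamma\, n(\varphi)+c$ for a constant $c$ and all satisfiable $\varphi$, then $\gamma$ is sound.*
2. *If $\gamma$ is sound, every satisfiable $\varphi$ has a model with $|\mathrm{dom}(h)\cup\mathrm{img}(s)|\le1+\lfloor\gamma\, n(\varphi)\rfloor$.*
3. *The weight of $\Delta$ is at least 1, and it is left-c.e. if it is finite.*

To bound the weight, we cut lists at their named cells, which requires predicates for the pieces. The *segment closure* $\Delta^{\mathrm{seg}}$ of a list system adds, for every recursive rule $P(x,\bar y)\Leftarrow\exists z.\,x\mapsto(z,t)*\theta*R(z,\bar u)$ and every predicate $Q$ of $\Delta$, the rules
$$\begin{aligned}\mathsf{Seg}_{P,Q}(x,\bar y,x',\bar y')&\Leftarrow\exists z.\;x\mapsto(z,t)*\theta*\mathsf{Seg}_{R,Q}(z,\bar u,x',\bar y'),\\ \mathsf{Seg}_{P,R}(x,\bar y,x',\bar y')&\Leftarrow x\mapsto(x',t)*\theta*\bar u=\bar y'.\end{aligned}$$
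This is again a list system. The predicate $\mathsf{Seg}_{P,Q}$ describes the non-empty partial unfoldings of $P(x,\bar y)$ that stop at the call $Q(x',\bar y')$.

**Theorem 1 (Small-model property).** *Every list system satisfies $\mathrm{wt}(\Delta)\le\mathrm{wt}(\Delta^{\mathrm{seg}})\le2^{2^{O(|\Delta|\log|\Delta|)}}$.*

## 5 Translation of Grammars to List Predicates

We now build list systems whose models are derivations of a linear grammar. A formula can prescribe the derived word using one variable per letter. However, it cannot in general prescribe how the word is derived, and so the weight is governed by *shortest* derivations.

Fix a non-empty alphabet $\Sigma$, a letter $\square\notin\Sigma$, a linear grammar $G$ over $\Sigma_\square=\Sigma\cup\{\square\}$, and a number $K$ that is at least the number of productions.

### 5.1 Encoding Derivations in Heaps

**Definition 2 (Encoding).** Consider a complete derivation that uses the productions numbered $i_1,\dots,i_m$. An *encoding* of it is a heap with distinct cells $\ell_1,\dots,\ell_m,\tau_1,\dots,\tau_K$, linked in this order by *next* and ending in $\mathsf{nil}$. The tag of $\ell_j$ is $\tau_{i_j}$, and the tag of each $\tau_j$ is $\mathsf{nil}$. We call $\ell_1$ the *root* and $\bar\tau$ the *tail*.

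An encoding $d$ determines its tail and its derivation. A cell whose production emits a letter is a *letter cell*. The *located word* $W(d)$ lists the pairs (letter cell, letter) in the order of the derived word. For example, the derivation $A\Rightarrow aB\Rightarrow aAb\Rightarrow aaBb\Rightarrow aaAbb\Rightarrow aabb$ has the located word $(\ell_1,a)(\ell_3,a)(\ell_4,b)(\ell_2,b)$.

All predicates below take the tail as parameters $\bar t=t_1,\dots,t_K$. We write $P[\bar y]$ for $P(x,\bar y,\bar t)$. If $\pi$ is the $i$-th production, we write $\langle\pi\rangle Q[\bar u]$ for $\exists z.\,x\mapsto(z,t_i)*Q(z,\bar u,\bar t)$. The tail is defined by
$$T_j[\,]\Leftarrow\exists z.\;x\mapsto(z,\mathsf{nil})*x=t_j*T_{j+1}(z,\bar t)\quad(j<K),\qquad T_K[\,]\Leftarrow x\mapsto(\mathsf{nil},\mathsf{nil})*x=t_K.$$

For $a\in\Sigma$ and parameters $u,v$, the *probe* is an automaton with states $0,1,2$ that reads pairs $(x,b)$. The transitions $0\to0$ and $2\to2$ exist for every letter and have no guard. The transition $0\to1$ exists for $b=a$ and has the guard $x=u$. The transition $1\to2$ exists for every letter and has the guard $x=v$. The product of the probe with $G$ has the following rules:
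$$\begin{aligned}
P^a_{A,p,q}[u,v]&\Leftarrow g*\langle A\to bB\rangle P^a_{B,p',q}[u,v]&&\text{for each }p\to p'\text{ on }b\text{ with guard }g,\\
P^a_{A,p,q}[u,v]&\Leftarrow g*\langle A\to Bb\rangle P^a_{B,p,q'}[u,v]&&\text{for each }q'\to q\text{ on }b\text{ with guard }g,\\
P^a_{A,p,q}[u,v]&\Leftarrow\langle A\to B\rangle P^a_{B,p,q}[u,v],\\
P^a_{A,p,p}[u,v]&\Leftarrow\langle A\to\varepsilon\rangle T_1[\,].
\end{aligned}$$
Together with the tail rules, they form a list system $\Delta(G,K)$. For a nonterminal $S$ and a word $w=a_1\cdots a_n\in\Sigma^+$, let
$$\varphi_{S,w}\;=\;P^{a_1}_{S,1,2}[\mathsf{nil},u_1]\;\wedge\;\bigwedge_{i<n}P^{a_i}_{S,0,2}[u_i,u_{i+1}]\;\wedge\;P^{a_n}_{S,0,1}[u_n,\mathsf{nil}].$$
This formula has $n+K+1$ variables.

**Lemma 2.** *A heap $d$ satisfies $P^a_{A,p,q}(\ell,u,v,\bar\tau)$ iff it encodes a derivation from $A$ with root $\ell$ and tail $\bar\tau$, and the probe has a run from $p$ to $q$ on $W(d)$. The heaps of the models of $\varphi_{S,w}$ are exactly the encodings of derivations of $w$ from $S$.*

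### 5.2 Reduction of Models

An *extension* of $\Delta(G,K)$ is a list system obtained by adding zero or more new predicates, such that every model of a new atom is an encoding whose tail occurs among the arguments. Given a set $X$ of named locations, the *type* of an encoding $d$ with root $\ell$ is
$$\{(P,\bar a)\mid\bar a\text{ is a tuple of named locations and }d\models P(\ell,\bar a)\}.$$
The root itself need not be named. We write $\nu(d)$ for the number of named cells of $d$ outside its tail.

A cell that points to an anonymous cell can only be covered by a predicate atom, and all our predicates run to the end of the list. A separating conjunction therefore cannot split the list after such a cell. This gives the following lemma.

**Lemma 3 (Reduction).** *Let $\Delta$ be an extension of $\Delta(G,K)$, and let $C\ge0$ and $\gamma$ satisfy $(\gamma-1)K\ge C+2$. Suppose that, for every $X$ and every encoding $d$ with a named tail, there is an encoding $d'$ of the same type such that*
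$$\mathrm{dom}(d')\cap X\subseteq\mathrm{dom}(d)\qquad\text{and}\qquad|d'|\le K+\gamma\,\nu(d)+C.$$
*Then $\mathrm{wt}(\Delta)\le\gamma$.*

To apply the lemma, we must remove anonymous letter cells. This is the purpose of $\square$. The grammar $G^\square$ extends $G$ by new nonterminals $D,E$ and the productions
$$A\to D,\qquad D\to bD,\qquad D\to\square E,\qquad E\to bE,\qquad E\to\varepsilon$$
for all nonterminals $A$ of $G$ and all $b\in\Sigma_\square$. In $G^\square$, every nonterminal derives every word $w$ that contains $\square$ in at most $|w|+2$ steps.

From a located word $W$, we obtain $W{\downarrow}$ in two steps. First, we change the letter to $\square$ in every pair whose cell is anonymous or is directly followed in $W$ by an anonymous cell. Second, we delete all pairs with anonymous cells, except that the first pair of $W$ is always kept. At most one cell of $W{\downarrow}$ is anonymous.

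**Lemma 4.** *Let $d$ encode a derivation of $G^\square$ from $A$, with a named tail. Then the word underlying $W(d){\downarrow}$ is derivable from $A$. Every encoding of a derivation from $A$ with the same tail and the located word $W(d){\downarrow}$ has the same type as $d$ in $\Delta(G^\square,K)$.*

## 6 Uncomputability of Weights

### 6.1 Inapproximability

**Theorem 2.** *Fix a rational $0<\delta\le1$. No algorithm accepts every list system with $\mathrm{wt}(\Delta)\le1+\delta$ and rejects every list system with $\mathrm{wt}(\Delta)\ge2^{2^{|\Delta|^{1/4}}}$.*

We reduce from universality of a linear language $L\subseteq\Sigma_0^*$. A word will have a slow derivation, in which a formula can force a doubly exponential delay between letters. If $L$ is universal, every word also has a fast derivation that imitates the slow one.

*The grammar.* Let $\Sigma=\Sigma_0\cup\{e\}$ for a new letter $e$. The language
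$$L'=(\Sigma_\square^*\setminus e^*\Sigma_0^*)\cup e^*L$$
is linear, and it equals $\Sigma_\square^*$ iff $L=\Sigma_0^*$. Take a unit-free grammar for $L'$ with start symbol $Z$. We obtain $G$ by adding new nonterminals $S,V$, the productions
$$S\to aS\ \ (a\in\Sigma),\qquad S\to S,\qquad S\to V,\qquad V\to Z,\qquad V\to\varepsilon,$$
and three copies of $V\to V$, which we call $\mathtt 0$, $\mathtt 1$, and $\#$. For $k\ge4$, let $K$ be the maximum of $\lceil(2k+5)/\delta\rceil$ and the number of productions of $G^\square$.

*The counters.* A tuple in $\{\mathsf{nil},t_1\}^k$ denotes a number below $2^k$, with $\mathsf{nil}$ as the bit 0 and the lowest bit first. An *entry* of an encoding is a sequence of $2k+1$ consecutive cells, the first carrying $\#$ and the others carrying $\mathtt 0$ or $\mathtt 1$. Its bits *spell* a pair $(m,r)$ of such numbers.

Define $f_m(r)=0$ if $r=m$, and $f_m(r)=r+1$ if $r\ne m$ and $r+1<2^k$. This partial function is injective. On bit vectors, it is implemented by the following $k^2+1$ pairs $(g,\bar r')$ of a guard and a result:

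- the guard $\bar r=\bar m$ with the result $(\mathsf{nil},\dots,\mathsf{nil})$;
- for $1\le i,j\le k$, the guard $r_j\ne m_j*r_1=t_1*\dots*r_{i-1}=t_1*r_i=\mathsf{nil}$ with the result $(\mathsf{nil},\dots,\mathsf{nil},t_1,r_{i+1},\dots,r_k)$.

The system $\Delta_{L,k}$ extends $\Delta(G^\square,K)$ by the rules below. Here $\bar y=y_0,\dots,y_{2k}$, the pair $(g,\bar r')$ ranges over the pairs above, and $1\le j\le2k$.
$$\begin{aligned}
\mathsf{Count}[\bar m,\bar r,\bar y]&\Leftarrow g*\langle S\to S\rangle\mathsf{Count}[\bar m,\bar r',\bar y]\\
\mathsf{Count}[\bar m,\bar r,\bar y]&\Leftarrow g*\bar r=\overline{\mathsf{nil}}*\langle S\to aS\rangle\mathsf{Count}[\bar m,\bar r',\bar y]\qquad(a\in\Sigma)\\
\mathsf{Count}[\bar m,\bar r,\bar y]&\Leftarrow\langle S\to V\rangle\mathsf{Find}[\bar m,\bar r,\bar y]\\
\mathsf{Find}[\bar m,\bar r,\bar y]&\Leftarrow\langle\pi\rangle\mathsf{Find}[\bar m,\bar r,\bar y]\qquad(\pi\in\{\mathtt 0,\mathtt 1,\#\})\\
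\mathsf{Find}[\bar m,\bar r,\bar y]&\Leftarrow x=y_0*\langle\#\rangle\mathsf{Match}_{2k}[\bar m,\bar r,y_{1..2k}]\\
\mathsf{Match}_j[b_{1..j},y_{1..j}]&\Leftarrow x=y_1*b_1=\mathsf{nil}*\langle\mathtt 0\rangle\mathsf{Match}_{j-1}[b_{2..j},y_{2..j}]\\
\mathsf{Match}_j[b_{1..j},y_{1..j}]&\Leftarrow x=y_1*b_1=t_1*\langle\mathtt 1\rangle\mathsf{Match}_{j-1}[b_{2..j},y_{2..j}]
\end{aligned}$$
In the last two rules, $\mathsf{Match}_0[\,]$ stands for $P^e_{V,0,0}[\mathsf{nil},\mathsf{nil}]$.

Thus $\mathsf{Count}$ runs a counter along the $S$-productions, allows letters only at the value 0, and checks the final value against the entry $\bar y$. A counter can be observed only through an entry whose cells are all named. A fast derivation can rewrite that entry to imitate the counter without using further cells.

**Lemma 5.** *If $L=\Sigma_0^*$, then $\mathrm{wt}(\Delta_{L,k})\le1+\delta$. Otherwise, $\mathrm{wt}(\Delta_{L,k})\ge\mathrm{lcm}(1,\dots,2^k)$.*

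*Proof (Theorem 2).* For fixed $L$ and $\delta$, the system $\Delta_{L,k}$ has $O(k^2)$ rules of size $O(k)$. Given $L$, we can therefore find $k\ge4$ with $|\Delta_{L,k}|\le k^4$. By [16], $\mathrm{lcm}(1,\dots,N)\ge2^N$ for $N\ge7$. Hence $\Delta_{L,k}$ falls into the first class of the theorem if $L$ is universal, and into the second otherwise. A separating algorithm would decide universality. ∎

**Corollary 1.** *For every fixed $\gamma>1$, it is undecidable whether $\gamma$ is a sound charge for a given list system. For every $\delta>0$, an algorithm that returns a sound rational charge for every list system returns at least $2^{2^{|\Delta|^{1/4}}}$ on infinitely many systems of weight at most $1+\delta$.*

*Proof.* Up to renaming, there are finitely many systems of each size. If either claim failed, then for a small enough $\delta$, some algorithm would separate the classes of Theorem 2 with finitely many errors. A table would correct these. ∎

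### 6.2 The Set of Weights

**Theorem 3.** *For a real number $\alpha$, the following are equivalent:*

1. *$\alpha\ge1$ and $\alpha$ is left-c.e.;*
2. *$\alpha$ is the weight of a list system;*
3. *$\alpha$ is the weight of a system.*

Only the implication from (1) to (2) needs a construction. We again use slow and fast derivations, but now control exactly which words have no fast one. They are the reversed prefixes of one infinite computation history.

**Lemma 6.** *Let $\beta>0$ be left-c.e. and let $M>\beta$ be an integer. There are an alphabet $\Sigma$, a letter $e\in\Sigma$, and an infinite word $\omega$ over $\Sigma$ such that:*

1. *the finite words that are not prefixes of $\omega$ form a linear language;*
2. *every prefix $w$ of $\omega$ satisfies $M|w|_e\le\beta|w|$;*
3. *$M|w|_e/|w|$ tends to $\beta$ along a sequence of prefixes of increasing length.*

A slow derivation spends $M$ extra steps on each $e$, so its worst-case cost per letter is $1+\beta$. A long tail absorbs the additive overhead.

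## 7 Computing Optimal Bounds

The constructions above use conjunction, and they rely on the absence of segment predicates. Both features are necessary.

*Formulae without conjunction.* Call a stack *proper* if it maps distinct variables to distinct non-nil locations. For a spatial atom $\sigma$ and a set $U$ of its variables, let $m(\sigma,U)$ be the least size of a model of $\sigma$ that has a proper stack and allocates no variable of $\sigma$ outside $U$. If there is no such model, let $m(\sigma,U)=\infty$. The following quotient is modelled on the one behind the charge 1.5 in [5].

**Theorem 4.** *For every system $\Delta$, the weight restricted to formulae built with $*$ and $\vee$ only is the maximum of $m(\sigma,U)/|U|$ over all pairs with $m(\sigma,U)<\infty$. This rational number can be computed from $\Delta$.*

*Systems with segments.* Segment predicates let a formula split a list at every named cell. The pieces can then be minimised independently.

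**Theorem 5.** *For every list system $\Delta$, the weight $\mathrm{wt}(\Delta^{\mathrm{seg}})$ is an integer that can be computed from $\Delta$.*

This integer is a sound charge for $\Delta$ itself. By Corollary 1, it is sometimes doubly exponentially larger than necessary.

## 8 Conclusions and Future Work

For user-defined tagged lists, a sound charge per variable can always be computed. The optimal charge can be any left-c.e. real from 1 upwards, and every sound algorithm sometimes overestimates it doubly exponentially. Dropping conjunction and negation, or adding segments, makes the optimum computable.

Our constructions use two fields, conjunctions of many atoms, and the absence of the atom $\mathsf{true}$. We leave open what happens with a single field, for counter-models of symbolic-heap entailments, and in logics with $\mathsf{true}$. We have not tried to optimise the exponent $1/4$.

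## A Proof of Small-Model Property

We write $\mathsf{dist}$ for the separating conjunction of disequalities stating that the stack is proper on the variables at hand.

*Proof (Lemma 1).* (1) Take the separating conjunction of $j$ copies of $\varphi$ with disjoint variables. Models of the copies can be placed on disjoint locations, so its smallest model has $j\mu(\varphi)$ cells. Thus $j\mu(\varphi)\le\gamma j\,n(\varphi)+c$ for all $j$.

(2) Take a model of $\varphi$, and identify variables with each other or with $\mathsf{nil}$ whenever they are equal in it. We may thus assume that $\varphi$ has a model with a proper stack. Among such models, choose one whose set $U$ of unallocated variables is maximal. Then
$$\varphi'=\varphi*\mathsf{dist}*\mathop{\ast}_{y\in U}y\mapsto(\mathsf{nil},\mathsf{nil})$$
is satisfiable. By maximality of $U$, every model of $\varphi'$ allocates all variables. Take one with at most $\gamma n(\varphi)$ cells. Its part satisfying $\varphi$ is the required model.

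(3) The formula $x\mapsto(\mathsf{nil},\mathsf{nil})$ shows that the weight is at least 1. Each rule allocates one cell, so model checking is decidable. Up to renaming, a formula has finitely many models of each size. We can therefore enumerate the satisfiable formulae and compute $\mu$ for each. ∎

Now fix a list system $\Delta$. A *stretch* is a heap whose cells $\ell_1,\dots,\ell_j$ form a path along *next*, such that $\ell_1$ is its only named cell, the successor of $\ell_j$ is named, and all tags are named. A stretch is *definable* if it satisfies a spatial atom over $\Delta^{\mathrm{seg}}$ with named arguments. Two stretches are *equivalent* if they satisfy the same such atoms.

Cutting unfoldings before every named cell shows that every positive heap over $\Delta^{\mathrm{seg}}$ is a disjoint union of definable stretches. Equivalent definable stretches have the same root.

**Lemma 7.** *Replacing the stretches of a positive heap by equivalent ones, with fresh anonymous cells, preserves the truth of every formula over $\Delta^{\mathrm{seg}}$ whose variables denote named locations.*

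*Proof.* We prove the claim for all unions of the given stretches at once, by induction on the formula.

Equalities and disequalities require the empty union, and a points-to atom requires a single stretch. A predicate atom of $\Delta$ holds in a union iff its stretches can be ordered so that all but the last satisfy a chain of segment atoms with named arguments, starting from the given atom, and the last satisfies the remaining call. For a segment atom, the last stretch satisfies a segment atom instead. These conditions depend only on equivalence classes.

A stretch inside a given heap is determined by its root. Hence both parts of a split into positive heaps are unions of the given stretches, before and after the replacement. This settles $*$. Boolean connectives are immediate. ∎

Let $H$ be the supremum, over all $X$ and all definable stretches, of the least size of an equivalent stretch. Each stretch contains a named cell, so Lemma 7 gives $\mathrm{wt}(\Delta^{\mathrm{seg}})\le H$.

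*Proof (Theorem 1).* The first inequality is trivial, and it remains to bound $H$. Let $r$ be the largest arity in $\Delta$, and let $\ell_1,\dots,\ell_j$ be a definable stretch with $j\ge2$. Its tags lie in a set $Y\ni\mathsf{nil}$ of at most $r$ named locations.

A *state* is a predicate of $\Delta$ with named values for its non-root parameters. Through the recursive rules, each anonymous cell induces a relation on states that depends only on its tag. For $1\le i<j$, let $R_i$ be the composition of the relations of $\ell_2,\dots,\ell_i$.

Each $R_i$ is invariant under permutations of $X$ that fix $Y$ pointwise, and it introduces no argument other than $\mathsf{nil}$. It is therefore determined by its restriction to states over $Y$ and $r$ further named locations, or over $X$ if there are fewer. There are at most $N=|\Delta|(2r)^r$ such states.

If $j-1>2^{N^2}$, then $R_i=R_{i'}$ for some $i<i'$. Removing $\ell_{i+1},\dots,\ell_{i'}$ keeps the first cell, the last cell, and the relation between them, so it gives an equivalent stretch. Thus $H\le2^{N^2}+1$. ∎

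## B Translation Correctness

*Proof (Lemma 2).* The first claim follows by induction on the number of cells. Let $d_0$ be $d$ without its root $\ell$. For the productions $A\to bB$, $A\to Bb$, and $A\to B$, the located word $W(d)$ is $(\ell,b)W(d_0)$, $W(d_0)(\ell,b)$, and $W(d_0)$, respectively. For $A\to\varepsilon$, it is empty and $d_0$ is the tail. The four rules describe exactly the runs on these words.

The probe always has runs from 0 to 0 and from 2 to 2, and it never has one to a smaller state. The remaining runs exist as follows:

- from 1 to 1 iff the word is empty;
- from 1 to 2 iff the first cell is $v$;
- from 0 to 1 iff the last pair is $(u,a)$;
- from 0 to 2 iff $(u,a)$ is directly followed by a pair with the cell $v$.

The cells of a located word are distinct. Hence $\varphi_{S,w}$ says that the heap encodes a derivation from $S$ with the located word $(u_1,a_1)\cdots(u_n,a_n)$. ∎

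*Proof (Lemma 3).* Let $(s,h)\models\varphi$, where $s$ is defined on the variables of $\varphi$ only, and let $X=\mathrm{img}(s)$. Call a cell *explicit* if it and both its fields are named. A *block* is an encoding whose root and tail are named and whose second cell is anonymous.

A model of a predicate atom with named arguments consists of explicit cells, possibly followed by a block that starts just before the first anonymous cell. Since $h$ is positive, we have $h=h_0\uplus c_1\uplus\dots\uplus c_j$, where $h_0$ consists of explicit cells and the $c_i$ are blocks.

*Replacement.* If a block $c$ has only two cells before its tail, let $c'=c$. Then $|c'|=K+2\le\gamma K$. Otherwise, $c$ consists of two cells followed by an encoding $d$. Let $c'$ consist of the same two cells followed by $d'$, whose anonymous cells we choose fresh.

The predicates $P^a_{A,0,0}$ show that $d$ and $d'$ have the same tail and start nonterminal, so $c'$ is a block. Rules of a list system never compare the successor $z$, and their other arguments to the call are parameters or $\mathsf{nil}$. Unfolding twice thus shows that $c$ and $c'$ have the same type. They have the same root, and
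$$|c'|\le2+K+\gamma\nu(d)+C\le\gamma(K+\nu(d)).$$
In both cases $|c'|\le\gamma\,|\mathrm{dom}(c)\cap X|$. The named cells of $c'$ are cells of $c$. Therefore $h'=h_0\uplus c'_1\uplus\dots\uplus c'_j$ is defined, and $|h'|\le\gamma n(\varphi)$.

*Preservation.* For $g_0\subseteq h_0$ and $I\subseteq\{1,\dots,j\}$, let
$$g=g_0\uplus\biguplus_{i\in I}c_i,\qquad g'=g_0\uplus\biguplus_{i\in I}c'_i.$$
We show by induction on $\psi$ that $(s,g)\models\psi$ iff $(s,g')\models\psi$, for all $g_0$ and $I$. The case $I=\emptyset$ is trivial, and boolean connectives are immediate. In the other cases, the two directions are symmetric.

If $I\neq\emptyset$, only a predicate atom can hold in $g$. If one does, then $g$ is a single list ending in $\mathsf{nil}$. So $I=\{i\}$, and $c_i$ is a suffix of $g$. Unfolding along $g_0$ reaches an atom with named arguments that holds in $c_i$. This atom also holds in $c'_i$, so the original atom holds in $g'$.

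For $*$, suppose that $g=g_1\uplus g_2$ with both parts positive. The root of a block $c_i$ is not explicit, so it belongs to a model of a predicate atom inside one of the parts. That model follows *next* up to $\mathsf{nil}$ and hence contains all of $c_i$. Thus $g_1$ and $g_2$ have the same form as $g$. Split $g'$ accordingly and apply the induction hypothesis.

It follows that $(s,h')\models\varphi$. ∎

*Proof (Lemma 4).* Let $W=W(d)$. If $W$ has no anonymous cell, then $W{\downarrow}=W$. Otherwise, $W{\downarrow}$ contains $\square$, either in its first pair or at the predecessor of the first anonymous cell of $W$. In both cases the underlying word is derivable from $A$.

The predicates $T_j$ fail on all encodings. By Lemma 2, it remains to compare the four conditions listed in its proof, for named $u,v$ and $a\in\Sigma$. Emptiness and the first cell are preserved. A pair $(u,a)$ occurs in $W{\downarrow}$ iff it occurs in $W$ and is either last or followed by a named cell. In that case it is last in both words or is followed by the same cell in both. ∎

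## C Proofs of Uncomputability

*Proof (Lemma 5).* We first record the meaning of the new predicates. A true atom has bit vectors as its arguments $\bar m,\bar r,\bar b$. Indeed, $\mathsf{Match}$ tests every bit, $\bar m$ never changes, and a component of $\bar r$ is overwritten only after being found equal to $\mathsf{nil}$, to $t_1$, or to a component of $\bar m$.

By induction on unfoldings, each new atom holds exactly on the encodings with the given root and tail that meet the following condition.

- For $\mathsf{Match}_j$: the derivation starts in $V$, and the first $j$ cells are $y_1,\dots,y_j$ and carry the bits $b_1,\dots,b_j$.
- For $\mathsf{Find}$: the derivation starts in $V$, and $\bar y$ is an entry spelling $(m,r)$.
- For $\mathsf{Count}$: the derivation starts with $j\ge0$ productions of the forms $S\to S$ and $S\to aS$, at the positions $0,\dots,j-1$, followed by $S\to V$. The value $f_m^j(r)$ is defined, a letter is emitted at a position $i<j$ only if $f_m^i(r)=0$, and $\bar y$ is an entry spelling $(m,f_m^j(r))$.

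In particular, $\Delta_{L,k}$ is an extension of $\Delta(G^\square,K)$.

*The non-universal case.* Let $w\in\Sigma_0^*\setminus L$ and $\Lambda=\mathrm{lcm}(1,\dots,2^k)$. For $n\ge1$, consider
$$\psi_n=\varphi_{S,e^nw}\wedge\bigwedge_{m<2^k}\mathsf{Count}[m,0,\bar y^{\,m}],$$
where numbers are written with $\mathsf{nil}$ and $t_1$, and the tuples $\bar y^{\,m}$ consist of fresh variables. This formula has $n+O(1)$ variables.

To satisfy it, emit every letter by $S\to aS$, followed each time by $\Lambda-1$ copies of $S\to S$. Then use $S\to V$, one entry spelling $(m,0)$ for each $m$, and $V\to\varepsilon$.

By Lemma 2, every model encodes a derivation of $e^nw$. This word contains no $\square$, so the derivation avoids $D$. No word $e^jw$ belongs to $L'$, so all $n$ letters $e$ are emitted by $S\to eS$. Since $f_m^i(0)=i\bmod(m+1)$, their positions are distinct multiples of $\Lambda$. Hence $\mu(\psi_n)\ge(n-1)\Lambda$, and letting $n$ grow gives $\mathrm{wt}(\Delta_{L,k})\ge\Lambda$.

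*The universal case.* Now $Z$ derives every word $w\in\Sigma_\square^*$ in $|w|+1$ steps. We apply Lemma 3 with $\gamma=1+\delta$ and $C=2k+3$, which the choice of $K$ permits.

Let $d$ encode a derivation from $A$, with a named tail, and let $w$ be the word underlying $W(d){\downarrow}$. We build an encoding $d'$ from $A$ with the same tail and the located word $W(d){\downarrow}$. Its other cells are fresh and anonymous unless stated otherwise. By Lemma 4, only the new predicates need to be checked. Call an entry *named* if all its cells are named. Entries are pairwise disjoint and contain no letter cells.

1. *Suppose $A\notin\{S,V\}$.* The new predicates fail on all encodings from $A$. If $w$ contains $\square$, then $\mathrm{len}_A(w)\le|w|+2$. Otherwise, a derivation of $w$ from $A$ avoids $D$, so it uses no unit production and has length $|w|+1$. Taking a shortest derivation gives $|d'|\le K+\nu(d)+3$.

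2. *Suppose $A=V$.* Start $d'$ with the longest initial run of at most $2k$ cells of $d$ that carry $\mathtt 0$ or $\mathtt 1$. Continue with the named entries of $d$. All these cells keep their locations and productions. Finish with $V\to Z$ and a derivation of $w$ of length $|w|+1$. The initial run preserves the $\mathsf{Match}$ atoms, the named entries preserve the $\mathsf{Find}$ atoms, and $\mathsf{Count}$ fails on both heaps. We have $|d'|\le K+\nu(d)+2k+3$.

3. *Suppose $A=S$.* Call a named entry $\bar y$ *live* if $d$ satisfies $\mathsf{Count}[m,r,\bar y]$ for some $m,r$. The entry determines $m$, and it determines $r$ because $f_m$ is injective. Start $d'$ with $S\to V$. Continue with the live entries, at their original locations, each rewritten to spell its pair $(m,r)$. Finish as in the previous case. Then $d'$ satisfies $\mathsf{Count}[m,r,\bar y]$ iff $\bar y$ is an entry of $d'$ spelling $(m,r)$. For named $\bar y$, this holds iff $d$ satisfies the atom. The predicates $\mathsf{Find}$ and $\mathsf{Match}_j$ fail on both heaps. We have $|d'|\le K+\nu(d)+4$.

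In each case, every named cell of $d'$ is a cell of $d$. Lemma 3 gives $\mathrm{wt}(\Delta_{L,k})\le1+\delta$. ∎

*Proof (Lemma 6).* We use deterministic counter machines whose counters start at zero. A step depends on the state and on which counters are zero, and it changes each counter by at most one. Such machines compute all computable functions [15]. So there is a non-halting machine $\mathcal C$ that announces a sequence of fractions $p/q\in[0,\beta]$ converging to $\beta$, by holding $p$ and $q$ in two counters in a designated state.

We build a machine $\mathcal D$ with counters $c_1,\dots,c_r$ that works in phases. In phase $n$, it simulates one more step of $\mathcal C$. Let $p_n/q_n$ be the last announced fraction, or $0/1$ if there is none, so that $p_n,q_n\le n$. The machine then performs $n$ *batches*. A batch first adds $Mq_n-p_n$ to $c_{r-1}$ and then adds $p_n$ to $c_r$. These two counters are used for nothing else. All other counters are $O(n)$ during phase $n$.

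Write a configuration with state $\kappa$ as the word $\kappa\,a_1^{c_1}\cdots a_r^{c_r}$. Let $e=a_r$, and let $\omega$ be the concatenation of the successive configurations of $\mathcal D$.

(1) A finite word is a prefix of $\omega$ iff it has neither of the following two faults.

- It is not a sequence of configuration words, or its first configuration is not the initial one, or some state differs from the one prescribed by the preceding configuration.
- For some $i$, a configuration after the first has more letters $a_i$ than its predecessor prescribes. Alternatively, it has fewer, and it contains some $a_j$ with $j>i$ or is followed by another state.

Indeed, if both faults are absent, induction shows that every configuration but the last is correct and that the last is a prefix of the correct one. The converse is clear.

The first fault is a regular property. A one-turn pushdown automaton detects the second. It guesses $i$ and the predecessor, pushes the letters $a_i$ of the predecessor, remembers its state and zero tests, and pops while reading the next configuration. The union of the two languages is linear.

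(2) From $p_n\le\beta q_n$ we get $(M-\beta)p_n\le\beta(Mq_n-p_n)$. Since each batch increases $c_{r-1}$ first, $(M-\beta)c_r\le\beta c_{r-1}$ holds at all times. The letters $e$ come last in a configuration, so the claimed inequality holds for every prefix of every configuration. Summing gives it for every prefix of $\omega$.

(3) During phase $n$, we have $c_{r-1}+c_r\ge n(n-1)/2$. The other counters and the unfinished batch contribute $O(n)$ letters. Thus, for a configuration $u$ in phase $n$, the ratio $M|u|_e/|u|$ differs by $o(1)$ from $\sum p_i/\sum q_i$, where the sums range over the completed batches. This quotient tends to $\beta$, because $p_i/q_i\to\beta$ and its denominator diverges. By averaging, the same limit holds for the prefixes of $\omega$ that end with a complete configuration. ∎

*Proof (Theorem 3).* Clearly (2) implies (3), and (3) implies (1) by Lemma 1. Assume (1). For $\alpha=1$, take the single rule $P(x)\Leftarrow x\mapsto(\mathsf{nil},\mathsf{nil})$, for which all cells of a positive heap are named.

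For $\alpha>1$, apply Lemma 6 to $\beta=\alpha-1$. Call a word *good* if its reversal is a prefix of $\omega$. Every suffix of a good word is good. Take a unit-free grammar with start symbol $Z$ for the words over $\Sigma$ that are not good. We obtain $G$ by adding new nonterminals $S=S_0,S_1,\dots,S_M$ and the productions
$$S\to aS\ \ (a\in\Sigma\setminus\{e\}),\qquad S\to eS_M,\qquad S_i\to S_{i-1}\ \ (1\le i\le M),\qquad S\to Z,\qquad S\to\varepsilon.$$
Let $C=\alpha+M+2$. Choose $K$ to be at least $(C+2)/\beta$ and at least the number of productions of $G^\square$. We claim that $\Delta=\Delta(G^\square,K)$ has weight $\alpha$.

*Upper bound.* Whenever $A$ derives $w$ in $G^\square$, we have $\mathrm{len}_A(w)\le\alpha|w|+M+2$. This is clear if $w$ contains $\square$. Otherwise, there are three cases.

- If $A$ is not one of the $S_i$, the derivation uses no unit production and has $|w|+1$ steps.
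- If $A=S_i$ and $w$ is not good, going through $Z$ takes $i+|w|+2$ steps.
- If $A=S_i$ and $w$ is good, avoiding $Z$ takes $i+|w|+M|w|_e+1$ steps, and Lemma 6(2) applies.

Given an encoding $d$ with a named tail, let $d'$ encode a shortest derivation from the same nonterminal with the same tail and the located word $W(d){\downarrow}$. Choose its remaining cells fresh. By Lemma 4, $d'$ exists and has the type of $d$. Moreover,
$$|d'|\le K+\alpha(\nu(d)+1)+M+2=K+\alpha\nu(d)+C.$$
Lemma 3 gives $\mathrm{wt}(\Delta)\le\alpha$.

*Lower bound.* A derivation of a non-empty good word $w$ from $S$ cannot use $D$, since $w$ contains no $\square$. It cannot use $Z$, since all suffixes of $w$ are good. By Lemma 2,
$$\frac{\mu(\varphi_{S,w})}{n(\varphi_{S,w})}=\frac{|w|+M|w|_e+1+K}{|w|+K+1}.$$
By Lemma 6(3), these ratios come arbitrarily close to $1+\beta=\alpha$. ∎

## D Correctness of the Bound Computation

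*Proof (Theorem 4).* Up to renaming, there are finitely many pairs $(\sigma,U)$. If $m(\sigma,U)$ is finite, then $U$ contains the root and is non-empty. Finiteness is equivalent to satisfiability of
$$\sigma*\mathsf{dist}*\mathop{\ast}_{y\notin U}y\mapsto(\mathsf{nil},\mathsf{nil}),$$
where $y$ ranges over the variables of $\sigma$. Satisfiability of separating conjunctions of atoms is decidable for arbitrary inductive definitions of this kind [4]. Finite values can then be found by search, so the maximum $\rho$ of the quotients can be computed.

For the upper bound, take a model of a formula $\varphi$ built with $*$ and $\vee$. Choosing disjuncts gives a separating conjunction of atoms that holds in this model and entails $\varphi$. Consider the part of the heap that belongs to one spatial atom. After identifying equal arguments, let $\sigma$ be this atom, and let $U$ be the set of its variables allocated in the part. Replace the part by a model witnessing $m(\sigma,U)\le\rho|U|$, with the same argument values and otherwise fresh locations. The sets $U$ of different parts denote disjoint sets of locations. We thus obtain a model of $\varphi$ with at most $\rho\,n(\varphi)$ cells.

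For the lower bound, let $(\sigma,U)$ attain $\rho$. Take the separating conjunction of $n$ copies of $\sigma*\mathsf{dist}$, renaming the variables in $U$ apart and sharing the $j$ others. It is satisfiable and has $n|U|+j$ variables. In any model, at most $j$ copies allocate a shared variable, so there are at least $(n-j)\,m(\sigma,U)$ cells. Letting $n$ grow gives the bound $\rho$. ∎

*Proof (Theorem 5).* Appendix A shows that $H$ is a finite integer and that $\mathrm{wt}(\Delta^{\mathrm{seg}})\le H$. For the converse, let a stretch $c$ over $X$ attain $H$. Introduce a variable $x$ for its root and variables $\bar y$ for the other non-nil locations of $X$. Form the conjunction of the spatial atoms over these variables and $\mathsf{nil}$ that hold in $c$, together with the guarded negations of those that fail. Let $\chi(x,\bar y)$ be its separating conjunction with $\mathsf{dist}$.

The formula $\chi(x_1,\bar y)*\dots*\chi(x_n,\bar y)$ is satisfied by $n$ copies of $c$. In any model, all but at most $|\bar y|$ of the $n$ parts allocate no variable of $\bar y$. Such a part is a stretch over the values of $x_i,\bar y,\mathsf{nil}$, and it is equivalent to $c$ up to renaming. It therefore has at least $H$ cells. Letting $n$ grow gives $\mathrm{wt}(\Delta^{\mathrm{seg}})\ge H$.

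It remains to compute $H$. Let $r$ bound the arity of spatial atoms over $\Delta^{\mathrm{seg}}$. For a definable stretch $c$, let $Y$ consist of $\mathsf{nil}$ and the arguments of one atom that holds in $c$. Every stretch that satisfies this atom mentions no named location outside $Y$. By symmetry, two such stretches are equivalent iff they agree on the atoms over $Y$ and $r$ further named locations, or over $X$ if there are fewer. So it suffices to consider $|X|\le2r+1$. The proof of Theorem 1 gives a computable bound on the size of minimal stretches, and an exhaustive search finds $H$. ∎
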